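\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Sharp Noise Thresholds for the Survival of the Fittest Algorithm in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Survival of the Fittest Algorithm (SoFA) of Morozov, Kuzenkov and Sandhu converges for every continuous positive fitness $J$ with a unique maximum on a Hilbert cube, provided that $J$ is evaluated exactly. We study how far this guarantee extends when each stored value of $\ln J$ carries an independent error. For errors with a log-concave tail $e^{-\Lambda}$ and hazard rate $h=\Lambda'$, the answer is not monotone in the weight of the tail. The guarantee survives if $h/\Lambda\to\infty$. It fails, even for a smooth fitness, whenever $h$ lies between constant multiples of $\ln\ln\Lambda$ and $\Lambda$. This range contains Gaussian errors of every positive variance. For still heavier tails, with $h\to\infty$ and $h=o(\ln\ln\Lambda)$, convergence returns, while for $h\to\beta<\infty$ the trial points have a limiting density proportional to $J^{2\beta}$. These last two results assume a Lipschitz fitness and a polynomially decaying truncation error for the cube. We find the corresponding thresholds for every mutation variance $(\ln k)^{-p}$ with $0<p\le1$, the original algorithm being $p=1$. In particular, under Gaussian errors the guarantee holds in this family if and only if $p<1/2$.
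\end{abstract}

\section{Introduction}

Objective functionals in ecology, optimal control and machine learning are often available only through simulation or measurement. A search method which stores one evaluation per trial point then cannot distinguish a good point from a lucky one. For independently sampled points this difficulty is classical. The point with the best observed value is asymptotically optimal when the tail of the noise is, in a suitable sense, lighter than exponential, as it is for Gaussian noise \cite{RW,DK}. For Gumbel noise its law tends instead to an exponential tilt of the sampling law (see, e.g., \cite{Li}). Adaptive methods are more delicate, since a lucky point also attracts the future trials. Related work includes the analysis of overvalued parents in evolution strategies \cite{AB}, the robustness of an evolutionary algorithm without re-evaluations on a discrete benchmark \cite{AD}, and the role of the hazard rate for adaptive walks on rough fitness landscapes \cite{Park}.

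Building on \cite{KG}, Morozov, Kuzenkov and Sandhu \cite{MKS} introduced the Survival of the Fittest Algorithm (SoFA) for optimisation on an infinite-dimensional cube. At step $k$ it selects a parent from the entire history with weights $J^k$, and applies a Gaussian mutation with variance of order $1/\ln k$. They showed that the trial points are dense, and deduced convergence for every continuous positive fitness $J$ with a unique maximum. They also reported that computational noise affects their high-dimensional experiments. Their theorems assume exact values, and we know of no convergence result for SoFA with noise. Since the trial points remain dense whatever values are observed, one might expect SoFA to tolerate the same noise as independent sampling.

In this paper we show that it does not, and we locate the thresholds. Suppose that the errors in $\ln J$ are independent, with a log-concave tail $e^{-\Lambda(y)}$ and hazard rate $h=\Lambda'$. As the tail becomes heavier, SoFA passes through four regimes.
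\begin{center}
\begin{tabular}{lll}
\hline
Condition as $y\to\infty$ & Examples of tails & Behaviour of SoFA\\
\hline
$h/\Lambda\to\infty$ & $\exp(-e^{y^2})$ & converges\\
$a\ln\ln\Lambda\le h\le A\Lambda$ & $\exp(-e^y)$, Gaussian, $e^{-y\ln\ln y}$ & fails for some smooth $J$\\
$h\to\infty$, $h=o(\ln\ln\Lambda)$ & $e^{-y\ln\ln\ln y}$ & converges\\
$h\to\beta<\infty$ & $e^{-\beta y}$ & limiting density $\propto J^{2\beta}$\\
\hline
\end{tabular}
\end{center}
Here $a$ and $A$ are arbitrary positive constants. The first two rows hold on every cube. The last two are proved for Lipschitz $J$ on cubes with a polynomially decaying truncation error. The second row shows that neither $\Lambda$ in the first row nor $\ln\ln\Lambda$ in the third can be improved. We also treat the mutation variances $(\ln k)^{-p}$, $0<p\le1$. This gives a lower bound on the mutation required: under Gaussian noise, convergence for all continuous $J$ with a unique maximum holds exactly when $p<1/2$.

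The proofs follow the successive record values of the observed fitness. In the last two regimes, the positions of the records behave like simulated annealing, and the second threshold is of the logarithmic type familiar from Hajek's theorem \cite{Hajek}. To work in infinite dimension we use a Harnack inequality of the kind introduced by Wang \cite{Wang}. We prove it by the shifted coupling method of \cite{ATW,AC}.

Section 2 defines the algorithm and the noise. Section 3 treats very light tails (Section 3.1), reduces SoFA to its records (Section 3.2), constructs the counterexamples (Section 3.3) and treats nearly exponential tails (Section 3.4). A Discussion and a Summary follow. Appendix A analyses the annealing chain.

\section{Methodology}

\subsection{Description of SoFA with noisy evaluations}

Let $c=(c_1,c_2,\ldots)\in l_2$ have positive components, and let $\Pi=\prod_j[-c_j/2,c_j/2]$. This is a compact convex subset of $l_2$. We rescale so that its diameter $\|c\|$ equals $1$. The map $\pr_k$ sets all coordinates after the $k$th to zero, and $\Pi_k=\pr_k\Pi$. Let $\mu$ be the product of the uniform distributions on the sides of $\Pi$. It gives positive mass to every non-empty open subset of $\Pi$. The mutation kernel is
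\[
Q_t(x,dz)\propto e^{-t\|z-x\|^2/2}\,\mu(dz),
\]
where $\propto$ indicates normalisation to a probability measure.

Fix $0<p\le1$ and put $\lambda_k=(\ln k)^p$. For a continuous positive function $J$ on $\Pi$, the algorithm SoFA$_p$ runs as follows.
\begin{enumerate}
\item Draw $z_1$ uniformly from $\Pi_1$.
\item Evaluate each new point $z_i$ once, and store $\widetilde J_i=J(z_i)e^{\xi_i}$. The error $\xi_i$ is a copy of a real random variable $\xi$, independent of everything drawn before it.
\item Given $k$ points, take $z_i$ as the reference point $\bar z_k$ with probability $\widetilde J_i^{\,k}/(\widetilde J_1^{\,k}+\dots+\widetilde J_k^{\,k})$.
\item Draw $Z_{k+1}$ from $Q_{\lambda_{k+1}}(\bar z_k,\cdot)$, put $z_{k+1}=\pr_{k+1}Z_{k+1}$, and return to step 2.
\end{enumerate}
Since $Q_t(x,\cdot)$ is a product measure, the case $p=1$, $\xi=0$ is exactly the algorithm of \cite[Section 2.1]{MKS}. The error is multiplicative because the stored values must be positive.

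\begin{definition}[Convergence]
A fitness $J$ is admissible if it is continuous and positive and has a unique point of maximum $z^*$. The algorithm converges for $J$ if $z_k\to z^*$ in probability.
\end{definition}

Throughout, we write
\[
F=\ln J-\max\ln J,\qquad B=-\min F,\qquad Y_i=F(z_i)+\xi_i,\qquad M_k=\max_{i\le k}Y_i .
\]
Thus $-B\le F\le0$, and the selection weights are proportional to $e^{kY_i}$. A point attaining $M_k$ is called the \emph{leader}.

\subsection{Modelling the noise}

\begin{definition}[Log-concave tail]
The noise has a log-concave tail if $\Lambda(y)=-\ln\Prob(\xi>y)$ is finite and convex on $\mathbb R$. Its hazard rate $h$ is the right derivative of $\Lambda$.
\end{definition}

Such noise is unbounded above and has density $he^{-\Lambda}$, with $h$ non-decreasing. The Gaussian, Laplace, logistic and Gumbel laws are examples. The variable $\Lambda(\xi)$ is standard exponential. Writing $\xi_k^*=\max_{i\le k}\xi_i$, we have
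\begin{equation}\label{eq:max}
M_k\le\xi^*_k\le M_k+B,\qquad \Lambda(\xi_k^*)=\ln k+O(\ln\ln k)\quad\text{almost surely}.
\end{equation}
The second statement follows from the Borel--Cantelli lemma at the levels $\ln k\pm2\ln\ln k$.

Our thresholds compare $h(y)$, as $y\to\infty$, with $\Lambda(y)^p$ and with $g(\Lambda(y))$, where
\[
g(s)=\ln\ln s\quad\text{if }p=1,\qquad\qquad g(s)=\ln s\quad\text{if }p<1.
\]

\begin{remark}
The following heuristic, which is not used in the proofs, explains the two scales. After $k$ steps the best stored value is at a level where $\Lambda\approx\ln k$. A site where $F$ is larger by $\Delta$ is about $e^{\Delta h}$ times as likely to beat this value. A distant site, however, is sampled less often by a factor exponential in $\Lambda^p$. Long jumps therefore work when $h\gg\Lambda^p$. The leader also moves by small steps, about $\ln k$ times in all, and the $n$th step has variance about $n^{-p}$. The logarithm of the accumulated variance is of order $g(\Lambda)$, while crossing a valley takes a variance exponential in $h$. Small steps therefore work when $h\ll g(\Lambda)$.
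\end{remark}

\subsection{Properties of the mutation kernel}

Put $\rho(t)^2=\sum_j\min(c_j^2,1/t)$, so that $\rho(t)\to0$ as $t\to\infty$. On an interval containing zero, the function $(1-tv^2)e^{-tv^2/2}=(ve^{-tv^2/2})'$ has a non-negative integral. Hence
\begin{equation}\label{eq:step}
\int\|z-x\|^2\,Q_t(x,dz)\le\rho(t)^2\qquad(x\in\Pi).
\end{equation}
In particular, $\|z_{k+1}-\bar z_k\|\to0$ in probability.

We use one standard fact. Suppose that a probability density in finite dimension equals $e^{-t\|z\|^2/2}$ times a log-concave function. Then every Lipschitz function $\phi$ satisfies $\Var\phi\le t^{-1}\E\|\nabla\phi\|^2$ and $\E e^{\phi-\E\phi}\le e^{\Lip(\phi)^2/(2t)}$ \cite{Caf,BGL}. Applying this to the first $k$ coordinates and letting $k\to\infty$, we obtain for $Z\sim Q_t(x,\cdot)$
\begin{equation}\label{eq:conc}
\Var\phi(Z)\le\frac{\Lip(\phi)^2}{t},\qquad
\E e^{\phi(Z)-\E\phi(Z)}\le e^{\Lip(\phi)^2/(2t)},\qquad
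\Var\|Z-x\|^2\le\frac{4\rho(t)^2}{t}.
\end{equation}
Below, $C$ denotes positive constants which may change from line to line.

\section{Results}

\subsection{Proof of convergence for very light tails}

The first theorem contains the noiseless convergence theorem of \cite{MKS}.

\begin{theorem}\label{thm:light}
Suppose that $\xi$ is bounded above, or that it has a log-concave tail with $h/\Lambda^p\to\infty$. Then SoFA$_p$ converges for every admissible $J$.
\end{theorem}

\begin{proof}
Fix $\epsilon>0$, and choose $\delta>0$ such that $F\le-4\delta$ outside the $\epsilon$-neighbourhood $O_\epsilon(z^*)$. Let $u_k$ be the essential supremum of $\xi$ in the first case, and $\Lambda^{-1}(\ln k)$ in the second. For large $k$,
\begin{equation}\label{eq:levels}
\Prob(\xi>u_k+\delta)\le e^{-\lambda_k}/k,\qquad \Prob(\xi>u_k-\delta)\ge e^{3\lambda_k/4}/k.
\end{equation}
This is immediate in the first case. In the second, the first inequality holds because $\Lambda(u_k+\delta)-\ln k\ge\delta h(u_k)\ge\lambda_k$. If the second inequality failed, we would have $\Lambda(u_k-\delta)>\ln k-\frac34\lambda_k\ge\frac14\ln k$. For large $k$ this gives $\ln k-\Lambda(u_k-\delta)\ge\delta h(u_k-\delta)\ge\lambda_k$, a contradiction.

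Since $\sum_ke^{-\lambda_k}/k<\infty$, almost surely $\max_{i\le k}\xi_i\le u_k+\delta$ for all large $k$. Each of the first $k$ points which lies outside $O_\epsilon(z^*)$ then has $Y_i\le u_k-3\delta$.

Let $U=\{F>-\delta/2\}$. For large $i$, uniform continuity shows that $Z_i\in U$ implies $F(z_i)\ge-\delta$. Also $Q_t(x,U)\ge e^{-t/2}\mu(U)$ for every $x$. By \eqref{eq:levels}, each step $i\in(k/2,k]$ gives $Y_i\ge u_k-2\delta$ with conditional probability at least $\mu(U)e^{\lambda_k/4}/k$. Therefore
\[
\Prob(M_k<u_k-2\delta)\le\exp\bigl(-\tfrac12\mu(U)e^{\lambda_k/4}\bigr)\to0 .
\]
So, with probability tending to one, the points outside $O_\epsilon(z^*)$ have total selection probability at most $ke^{-k\delta}$. Hence $\bar z_k\to z^*$ in probability, and \eqref{eq:step} completes the proof.
\end{proof}

\subsection{Reduction to the sequence of records}

From now on the noise has a log-concave tail and $h\le A\Lambda$ for large $y$. Integration gives
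\begin{equation}\label{eq:growth}
\Lambda(y+v)\le e^{Av}\Lambda(y)\qquad(v\ge0,\ y\text{ large}).
\end{equation}
Call a run \emph{greedy} at step $k$ if $\bar z_k$ is the leader. Let $q_k=e^{kM_k}/\sum_{i\le k}e^{kY_i}$, the probability with which SoFA$_p$ would make this choice.

\begin{lemma}\label{lem:greedy}
Whatever rule is used to choose reference points from the history, $\sum_k(1-q_k)<\infty$ almost surely.
\end{lemma}

\begin{proof}
By \eqref{eq:max} and \eqref{eq:growth}, there is $\alpha>0$ such that eventually $\Lambda(M_k-1)\ge2\alpha\ln k$. Given the past and $z_{k+1}$, the density of $Y_{k+1}$ on $[M_k-1,\infty)$ is then at most
\[
\sup_{y\ge M_k-1}A\Lambda(y)e^{-\Lambda(y)}\le k^{-\alpha}
\]
for large $k$. Put $\eta_k=3(\ln k)/k$. By the conditional Borel--Cantelli lemma, almost surely $|Y_{k+1}-M_k|>\eta_k$ for all large $k$.

The gap between the two largest of $Y_1,\ldots,Y_k$ equals $|Y_{j+1}-M_j|$ for some $j<k$, and almost surely none of these numbers is zero. As $\eta_k$ eventually decreases to zero, the gap is at least $\eta_k$ for all large $k$. Thus $1-q_k\le ke^{-k\eta_k}=k^{-2}$.
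\end{proof}

The lemma has two consequences.
\begin{enumerate}
\item[(G1)] SoFA$_p$ is almost surely greedy at all but finitely many steps. Hence, with probability tending to one as $K\to\infty$, it coincides with the run which is forced to be greedy from step $K$ on.
\item[(G2)] An event of positive probability for the always greedy run has positive probability for SoFA$_p$. Indeed, SoFA$_p$ can be coupled to follow that run for ever with conditional probability $\prod_kq_k>0$.
\end{enumerate}

Consider a run which is greedy from step $K$ on, and condition on its first $K$ points and values. Put $k_0=K$ and $y_0=M_K$, and let $x_0=X_0$ be the leader. Let $k_1<k_2<\cdots$ be the later steps at which the leader changes. There are infinitely many, since the noise is unbounded above. Write
\[
X_n=Z_{k_n},\qquad x_n=z_{k_n},\qquad y_n=Y_{k_n}\qquad(n\ge1),
\]
and let $\mathcal G_n$ be generated by $(k_i,X_i,y_i)_{i\le n}$ and $k_{n+1}$.

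Until the next record, the trials are independent mutations of $x_n$. A trial at $z$ is a record with probability $e^{-\Lambda(y_n-F(z))}$. Hence, with $k=k_{n+1}$,
\begin{equation}\label{eq:record}
\Prob(X_{n+1}\in dz\mid\mathcal G_n)\propto e^{-\Lambda(y_n-F(\pr_kz))}\,Q_{\lambda_k}(x_n,dz).
\end{equation}
Since $\Lambda(\xi)$ is memoryless, the variable
\[
E_{n+1}=\Lambda\bigl(y_{n+1}-F(x_{n+1})\bigr)-\Lambda\bigl(y_n-F(x_{n+1})\bigr)
\]
is standard exponential and independent of $(\mathcal G_n,X_{n+1})$. Put $S_n=\Lambda(y_0)+E_1+\dots+E_n$, so that $S_1,S_2,\ldots$ form a unit Poisson process on $(S_0,\infty)$. By convexity, $E_{n+1}$ lies between $\Lambda(y_{n+1})-\Lambda(y_n)$ and $\Lambda(y_{n+1}+B)-\Lambda(y_n+B)$. Summation gives
\begin{equation}\label{eq:clock}
\Lambda(y_n)\le S_n\le\Lambda(y_n+B).
\end{equation}

\subsection{Proof of non-convergence for intermediate tails}

\begin{theorem}\label{thm:trap}
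Let the noise have a log-concave tail with $a\,g(\Lambda)\le h\le A\Lambda^p$ for large $y$, where $a,A>0$.
\begin{enumerate}
\item[(i)] On every cube $\Pi$ there is an admissible $C^\infty$ fitness for which SoFA$_p$ does not converge.
\item[(ii)] Suppose also that $h/g(\Lambda)\to\infty$ and $h/\Lambda^p\to0$. Let $J$ be a positive $C^2$ function of the first $m$ coordinates. Let $x^\circ$ be any local maximum in the interior of $\Pi_m$ with a negative definite Hessian. Then, for every $r>0$, with positive probability $\|\pr_m\bar z_k-x^\circ\|\le r$ for all large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: construction of a trap.} We reduce both parts to the following situation. The closed ball of radius $4r$ about $x^\circ$ in $\mathbb R^m$ lies in $\Pi_m$. On the cylinder $U=\{z:\|\pr_mz-x^\circ\|\le4r\}$, the function $F$ is a $C^2$ function of the first $m$ coordinates. There are numbers $\ell$ and $\delta,\Delta>0$ such that
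\begin{enumerate}
\item[(a)] the set $T=\{z\in U:F(z)\ge\ell\}$ lies in $\{\|\pr_mz-x^\circ\|\le r\}$;
\item[(b)] $F(x^\circ)>\max(\ell+\delta,-\Delta)$, and $\nabla F\ne0$ on the shell $\{z\in T:F(z)\le\ell+\delta\}$;
\item[(c)] $a\delta>1$ and $2(e^{A\Delta}-1)\le r^2$.
\end{enumerate}

For (ii), decrease $r$ until $x^\circ$ is the only critical point and the strict maximum in the ball. Take $\ell$ slightly below $F(x^\circ)$, and put $\delta=(F(x^\circ)-\ell)/2$ and $\Delta=B+1$. Condition (c) can be met because $a$ may be taken arbitrarily large and $A$ arbitrarily small.

For (i), take $m=1$, $x^\circ=0$ and $r=c_1/10$, and choose $\delta,\Delta$ satisfying (c). Let $\varphi\le0$ be a smooth function which equals $-\Delta/2-2\delta v^2/r^2$ for $|v|\le4r$ and vanishes only at $v=9r/2$. Let $\chi\ge0$ be smooth, zero on $[-4r,4r]$ and positive at $9r/2$. With $z^1$ the first coordinate of $z$, put
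\[
J=e^F,\qquad F(z)=\varphi(z^1)-\chi(z^1)\|z-\pr_1z\|^2,\qquad \ell=-\Delta/2-2\delta .
\]
Then (a)--(c) hold, and the unique maximum $z^*=(9r/2,0,0,\ldots)$ is at positive distance from $U$.

We shall prove that, with positive probability, $\bar z_k\in T$ for all large $k$. This gives (ii). By \eqref{eq:step} it also gives $\liminf\Prob(z_k\in U)>0$, and hence (i). By (G2) it suffices to treat the greedy run.

Put $s_n=\Lambda(y_n)$ and $\theta_n=a\,g(s_n)$. In Steps 2 and 3 we condition on $\mathcal G_n$ and assume that $x_n\in T$, that $s_n$ is large, and that $s_n\le2\ln k_n$. Then $k=k_{n+1}\ge m$ and $t=\lambda_k\ge s_n^p/2$. Let $\widetilde Q$ be the image of $Q_t(x_n,\cdot)$ under $\pr_k$.

\emph{Step 2: long jumps.} By \eqref{eq:growth}, $h(y_n+v)\le Ae^{Av}s_n^p$ for $v\ge0$. Hence
\[
\Lambda(y_n+\Delta)-\Lambda(y_n)\le(e^{A\Delta}-1)s_n^p\le r^2t .
\]
The cylinder $T'=\{z\in T:F(z)>-\Delta\}$ has a base of positive volume. In the first $m$ coordinates, $T'$ is within $2r$ of $x_n$, while the complement of $U$ is at least $3r$ away. So $\widetilde Q(U^c)/\widetilde Q(T')\le Ce^{-5r^2t/2}$, and \eqref{eq:record} gives
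\begin{equation}\label{eq:jump}
\Prob(x_{n+1}\notin U\mid\mathcal G_n)\le\frac{e^{-\Lambda(y_n)}\widetilde Q(U^c)}{e^{-\Lambda(y_n+\Delta)}\widetilde Q(T')}\le Ce^{-r^2s_n^p/2}.
\end{equation}

\emph{Step 3: short steps.} Since $h\ge\theta_n$ on $[y_n,\infty)$, the function $v\mapsto e^{-\Lambda(y_n-v)-\theta_nv}$ is non-decreasing for $v\le0$. Thus the law of $x_{n+1}$ is obtained from the measure proportional to $e^{\theta_nF}\widetilde Q$ by reweighting with a non-decreasing function of $F$. By Chebyshev's association inequality, this can only lower the mean of $e^{-\theta_nF}$. Therefore
\begin{equation}\label{eq:assoc}
\E\bigl[e^{-\theta_n(F(x_{n+1})-F(x_n))}\mid\mathcal G_n\bigr]\le\frac1{I(\theta_n)},\qquad I(\theta)=\int e^{\theta(F-F(x_n))}\,d\widetilde Q .
\end{equation}

Under $\widetilde Q$, the first $m$ coordinates are independent Gaussians of variance $1/t$ centred at those of $x_n$, up to an error exponentially small in $t$. The mass of $U^c$ is also exponentially small. For fixed $\theta_*$, Taylor's formula gives, uniformly for $x_n\in T$,
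\[
\int(F-F(x_n))\,d\widetilde Q=O(1/t),\qquad
I(\theta_*)=1+\frac{\theta_*\operatorname{tr}\nabla^2F(x_n)+\theta_*^2\|\nabla F(x_n)\|^2+o(1)}{2t}.
\]
By (b) and compactness, we can fix $\theta_*>0$ so that $I(\theta_*)\ge1$ on the shell for all large $t$. Jensen's inequality then gives $I(\theta_n)\ge1$ on the shell once $\theta_n\ge\theta_*$. On all of $T$ it gives $I(\theta_n)\ge e^{-C\theta_n/t}$, and $\theta_n/t$ is bounded.

Define $V_n=e^{-\theta_n(F(x_n)-\ell)}$ if $x_n\in T$, and $V_n=1$ otherwise. Since $\theta_{n+1}\ge\theta_n$, and $F<\ell$ on $U\setminus T$,
\[
V_{n+1}\le e^{-\theta_n(F(x_{n+1})-\ell)}+\mathbf 1\{x_{n+1}\notin U\}.
\]
If $x_n\in T$ is not in the shell, then $V_n\le e^{-\delta\theta_n}$. Combining these bounds with \eqref{eq:jump} and \eqref{eq:assoc}, we get
\begin{equation}\label{eq:super}
\E[V_{n+1}\mid\mathcal G_n]\le V_n+\omega(s_n),\qquad
\omega(s)=C\bigl(g(s)s^{-p}e^{-a\delta g(s)}+e^{-r^2s^p/2}\bigr).
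\end{equation}
The function $\omega$ is eventually decreasing. Since $a\delta>1$, it is integrable at infinity, both for $p=1$ and for $p<1$.

\emph{Step 4: staying in the trap.} Fix a large level $u$, and then $K\ge\max(m,4)$ with $\Lambda(u+1)\le2\ln K$. With positive probability, $Y_i<u$ for all $i<K$, while $z_K\in T$, $F(z_K)>\ell+\delta$ and $Y_K\in[u,u+1]$. Start the records from such a history.

Let $\zeta$ be the first $n$ with $x_n\notin T$ or $s_n>2\ln k_n$. Since $y_n\le\xi_{k_n}$, the probability that $s_n>2\ln k_n$ for some $n$ is at most $\sum_{k>K}k^{-2}\le1/4$. By \eqref{eq:growth} and \eqref{eq:clock}, $s_n\ge\alpha S_n$ with $\alpha=e^{-AB}$. Summing \eqref{eq:super} up to $\zeta$ gives
\[
\Prob(\zeta<\infty,\ x_\zeta\notin T)\le V_0+\E\sum_{n\ge0}\omega(\alpha S_n)
\le e^{-\delta\theta_0}+\omega(\alpha s_0)+\int_{s_0}^\infty\omega(\alpha s)\,ds .
\]
This is at most $1/4$ if $u$ is large. Hence $\zeta=\infty$ with conditional probability at least $1/2$, and in that case the leader never leaves $T$.
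\end{proof}

For Gaussian noise of variance $\sigma^2$ we have $h\sim\sqrt{2\Lambda}/\sigma$. Theorems \ref{thm:light} and \ref{thm:trap} therefore give the following.

\begin{corollary}
Let $\xi$ be Gaussian with any positive variance, and let $0<p\le1$. Then SoFA$_p$ converges for every admissible $J$ if and only if $p<1/2$. For $p>1/2$, and in particular for the original SoFA, Theorem \ref{thm:trap}(ii) applies.
\end{corollary}

\subsection{Proof of convergence for nearly exponential tails}

We now assume that, for some $\gamma>0$,
\begin{equation}\label{eq:cube}
\sum_{j>n}c_j^2=O(n^{-\gamma}).
\end{equation}
This holds, for example, if $c_j=O(j^{-s})$ with $s>1/2$. Splitting the sum defining $\rho(t)^2$ at $j=\lceil\sqrt t\,\rceil$ gives $\rho(t)=O(t^{-\kappa})$, where $\kappa=\min(1,\gamma)/4$.

\begin{theorem}\label{thm:anneal}
Assume \eqref{eq:cube}, and let $J$ be positive and Lipschitz. Let the noise have a log-concave tail with $h=o(g(\Lambda))$, and put $\beta=\lim_{y\to\infty}h(y)$.
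\begin{enumerate}
\item[(i)] If $\beta=\infty$ and $J$ is admissible, then SoFA$_p$ converges.
\item[(ii)] If $\beta<\infty$, then the law of $z_k$ converges weakly to $\pi_\beta(dz)\propto J(z)^{2\beta}\mu(dz)$.
\end{enumerate}
\end{theorem}

Write $L=\Lip(F)$ and $\pi_\infty=\delta_{z^*}$. We compare the records with the following chain, which is analysed in Appendix A.

\begin{proposition}\label{prop:chain}
Assume \eqref{eq:cube}, and let $J$ be positive and Lipschitz. Let $t_n>0$ be increasing, with $t_n\sim n^p$. Let $\beta_n\ge0$ be non-decreasing, with $\beta_n=o(g(n))$ and limit $\beta$. If $\beta=\infty$, assume that $J$ is admissible. Then, from any starting time and point, the Markov chain with kernels
\begin{equation}\label{eq:P}
P_n(x,dz)\propto e^{\beta_nF(z)}Q_{t_n}(x,dz)
\end{equation}
converges in law to $\pi_\beta$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:anneal}]
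By (G1) we may assume that the run is greedy from some fixed step on. Put $t_n=S_n^p$ and $\beta_n=h(\Lambda^{-1}(S_n))$ for $n\ge1$. The estimates in Steps 1 and 2 hold almost surely, with random constants.

\emph{Step 1: the clocks.} The Poisson process satisfies $S_n\sim n$ and $E_n=O(\ln n)$. It has $O(\ln v)$ points in each unit interval of $[0,v]$.

For fixed $v\ge0$ we have $\Lambda(y+v)-\Lambda(y)\le vh(y+v)=o(\ln\Lambda(y+v))$, so $\Lambda(y+v)\sim\Lambda(y)$. By \eqref{eq:clock},
\[
\Lambda(y_n+v)\sim n,\qquad h(y_n+v)=o(g(n))=o(\ln n),\qquad h(y_n)\le\beta_n\le h(y_n+B).
\]
For $k_n\le k<k_{n+1}$, both $S_n$ and $\Lambda(\xi_k^*)$ lie in $[\Lambda(y_n),\Lambda(y_n+B)]$, an interval of length $O(\ln n)$. By \eqref{eq:max},
\begin{equation}\label{eq:time}
|\ln k-S_n|=O(\ln n)\qquad(k_n\le k\le k_{n+1}).
\end{equation}

Let $d_n=h(y_n+B)-h(y_n)$. If $n\le N$ and $y_n\in[i,i+1)$, then $S_n\in[\Lambda(i),\Lambda(i+1+B)]$, an interval of length $O(\ln N)$. For each integer $i$ there are thus $O(\ln^2N)$ such $n$, and each has $d_n\le h(i+1+B)-h(i)$. The sum of these last differences over $i\le y_N$ is at most $(B+2)h(y_N+B+2)$. Consequently
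\begin{equation}\label{eq:dn}
\sum_{n\le N}d_n=O(\ln^3N).
\end{equation}

\emph{Step 2: comparison of one transition.} Let $t=\lambda_{k_{n+1}}$. By \eqref{eq:time}, $|t-t_n|=O(n^{p-1}\ln n)$. The law \eqref{eq:record} is proportional to $e^\psi P_n(X_n,\cdot)$, where $\psi=\psi_1+\psi_2+\psi_3$ and
\[
\psi_1(z)=-\tfrac12(t-t_n)\|z-X_n\|^2,\qquad \psi_2(z)=-\Lambda(y_n-F(z))-\beta_nF(z).
\]
The function $\psi_2$ is $Ld_n$-Lipschitz. The remainder $\psi_3$ accounts for replacing $x_n$ by $X_n$ and $\pr_kz$ by $z$. By \eqref{eq:cube},
\[
\|\psi_3\|_\infty\le C\bigl(t+Lh(y_n+B)\bigr)k_n^{-\gamma/2},
\]
which is exponentially small in $n$.

Let $H_n$ be the relative entropy of \eqref{eq:record} with respect to $P_n(X_n,\cdot)$. Then $H_n=\int_0^1v\Var_v(\psi)\,dv$, where $\Var_v$ refers to the measure proportional to $e^{v\psi}P_n(X_n,\cdot)$. This measure has density at most $n^{o(1)}$ with respect to $Q_{t_n+v(t-t_n)}(X_n,\cdot)$, because $\beta_nF+v\psi_2+v\psi_3$ has oscillation $o(\ln n)$. By \eqref{eq:conc},
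\[
H_n\le n^{o(1)}\bigl(n^{p-2-2\kappa p}+n^{-p}d_n^2+\|\psi_3\|_\infty^2\bigr).
\]
The first and third terms give convergent series. So does the second, by \eqref{eq:dn} applied on dyadic blocks. Hence $\sum_nH_n<\infty$ almost surely.

\emph{Step 3: comparison of whole trajectories.} Define an auxiliary process which starts from $(X_{n_0},S_{n_0})$. At each step it draws $X_{n+1}$ from $P_n(X_n,\cdot)$ and adds an independent standard exponential to $S_n$. We claim that its total variation distance from the true sequence $(X_n,S_n)_{n\ge n_0}$ tends to zero as $n_0\to\infty$.

Fix $\eta>0$, and let $\zeta$ be the first $n\ge n_0$ with $H_{n_0}+\dots+H_n>\eta$. This is a stopping time for $(\mathcal G_n)$. Form a hybrid process which uses the true transitions for $n<\zeta$ and the auxiliary ones for $n\ge\zeta$. It differs from the true process with probability at most $\Prob(\zeta<\infty)$, and this tends to zero as $n_0\to\infty$. By the chain rule and convexity of relative entropy, its relative entropy with respect to the auxiliary process is at most $\eta$. Pinsker's inequality proves the claim.

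\emph{Step 4: return to the original time.} Let
\[
\nu(k)=\max\{n:S_n\le\ln k\},\qquad I_k=\{n:|S_n-\ln k|\le(\ln\ln k)^2\}.
\]
In the auxiliary process, condition on the whole sequence $(S_n)$. Then $(X_n)$ is a chain to which Proposition \ref{prop:chain} applies, and $\nu(k)$ and $I_k$ are deterministic. The set $I_k$ has $O((\ln\ln k)^3)$ elements, all asymptotic to $\ln k$. By \eqref{eq:step}, the mean of $\|X_{n+1}-X_n\|$ is at most $e^{B\beta_n}\rho(t_n)\le n^{-\kappa p+o(1)}$. Therefore
\[
X_{\nu(k)}\to\pi_\beta\ \text{in law},\qquad \sum_{n\in I_k}\|X_{n+1}-X_n\|\to0\ \text{in probability}.
\]
By Step 3, both statements also hold for the true process.

For large $k$, the integer interval $I_k$ contains $\nu(k)$. By \eqref{eq:time} it also contains the index of the record which leads at step $k$. Since $\|X_n-x_n\|\to0$, the leader converges in law to $\pi_\beta$. By \eqref{eq:step}, so does $z_{k+1}$.
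\end{proof}

\section{Discussion}

The argument of \cite{MKS} passes from density of the trial points to convergence. Theorem \ref{thm:trap} shows where this passage stops working. The bound $Q_t(x,\cdot)\ge e^{-t/2}\mu$ does not involve the noise, so each neighbourhood of $z^*$ still receives at least of order $\sqrt k$ of the first $k$ trials. A trap, however, receives almost all trials, and the largest error among them outweighs its true disadvantage. For the original SoFA with Gaussian noise, this happens with positive probability at every local maximum covered by Theorem \ref{thm:trap}(ii), however low it is. Reducing the variance of the noise does not restore the guarantee, whereas taking $p<1/2$ does.

No point is sampled twice, so the errors can also be read as the uncorrelated part of a rough fitness landscape, as in \cite{Park}. On this reading, intermediate roughness can confine a lineage to one hill of the smooth landscape, while heavier-tailed roughness lets it cross valleys. The exponent $2\beta$ in Theorem \ref{thm:anneal}(ii) is twice that for the best of independent uniform samples under Gumbel noise \cite{Li}. It arises because the reversible law of two successive records contains one factor $J^\beta$ for each of them.

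Theorems \ref{thm:light}--\ref{thm:anneal} cover every log-concave tail for which $h/\Lambda^p$ and $h/g(\Lambda)$ have limits in $[0,\infty]$. We do not classify tails which oscillate between regimes. We also do not know whether Theorem \ref{thm:anneal} needs the Lipschitz assumption or \eqref{eq:cube}. The results are asymptotic, and the probability of trapping may be small. They concern the Gaussian mutations for which convergence was proved in \cite{MKS}, and do not cover the Cauchy mutations used in the simulations there.

\section{Summary}

For log-concave noise tails, the convergence guarantee of SoFA extends to $h/\Lambda\to\infty$ and fails when $h$ lies between constant multiples of $\ln\ln\Lambda$ and $\Lambda$. For a Lipschitz fitness on a cube satisfying \eqref{eq:cube}, it returns when $h\to\infty$ and $h=o(\ln\ln\Lambda)$, and it gives way to the limiting density $\propto J^{2\beta}$ when $h\to\beta<\infty$. Among the mutation variances $(\ln k)^{-p}$ with $0<p\le1$, exactly those with $p<1/2$ keep the guarantee under Gaussian noise.

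\section*{Appendix A. Convergence of the annealing chain}

We prove Proposition \ref{prop:chain}. In this appendix $Q_j$ stands for $Q_{t_j}$, and
\[
P_{i:n}=P_i\cdots P_{n-1},\qquad Q_{i:n}=Q_i\cdots Q_{n-1},\qquad \tau_{i,n}=\sum_{j=i}^{n-1}1/t_j .
\]
Fix a Lipschitz function $f:\Pi\to[0,1]$ and a final time $N$, and put $u_n=P_{n:N}f$. All constants are independent of $N$. Note that $e^{\beta_n}=n^{o(1)}$.

\medskip\noindent\emph{Step 1: a Harnack inequality.} Suppose that $L\beta_j\le b$ for $i\le j<n$, and let $\tau=\tau_{i,n}>0$. We claim that, for bounded measurable $u$,
\begin{equation}\label{eq:harnack}
\bigl(P_{i:n}u(x')\bigr)^2\le\exp\Bigl\{6\tau\bigl(b+\|x-x'\|/\tau\bigr)^2\Bigr\}\,P_{i:n}(u^2)(x).
\end{equation}
The same proof gives this for $Q_{i:n}$ with $b=0$.

First, $Q_t(x,\cdot)$ and $Q_t(x',\cdot)$ have a coupling with $\|Z-Z'\|\le\|x-x'\|$. It suffices to consider one coordinate, with $x\le x'$. The likelihood ratio is monotone, so $Z$ is stochastically smaller than $Z'$. Also $Z'-x'$ is stochastically smaller than $Z-x$, being the same centred Gaussian conditioned on an interval further to the left. The quantile coupling realises both orders, and gives $0\le Z'-Z\le x'-x$.

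Second, let $w$ be a probability density with respect to $Q_t(x,\cdot)$ such that $\ln w$ is $a$-Lipschitz. Jensen's inequality and \eqref{eq:conc} give $-a^2/(2t)\le\E\ln w\le0$, and then
\begin{equation}\label{eq:moments}
\E w^2\le e^{2a^2/t},\qquad \E w^4\le e^{8a^2/t},\qquad \E w^{-2}\le e^{3a^2/t}.
\end{equation}

Now fix $v\ge0$ and put $K_j=e^{6(b+v)^2\tau_{j,n}}$. We show by backward induction on $j$ that
\[
\bigl(P_{j:n}u(x')\bigr)^2\le K_j\,P_{j:n}(u^2)(x)\qquad\text{whenever }\|x-x'\|\le v\tau_{j,n}.
\]
This is trivial for $j=n$. For $j<n$, choose $x''$ on the segment from $x$ to $x'$ with $\|x''-x'\|\le v/t_j$ and $\|x''-x\|\le v\tau_{j+1,n}$. Couple $Z\sim Q_j(x,\cdot)$ and $Z''\sim Q_j(x'',\cdot)$ as above. The densities
\[
w=\frac{dP_j(x,\cdot)}{dQ_j(x,\cdot)},\qquad w'=\frac{dP_j(x',\cdot)}{dQ_j(x'',\cdot)}
\]
have $(b+v)$-Lipschitz logarithms. The induction hypothesis and the Cauchy--Schwarz inequality give
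\begin{align*}
\bigl(P_{j:n}u(x')\bigr)^2&\le K_{j+1}\Bigl(\E\Bigl[w'(Z'')\sqrt{P_{j+1:n}(u^2)(Z)}\Bigr]\Bigr)^2\\
&\le K_{j+1}\,\E\bigl[w'(Z'')^2/w(Z)\bigr]\,P_{j:n}(u^2)(x).
\end{align*}
By Cauchy--Schwarz and \eqref{eq:moments}, the last expectation is at most $e^{6(b+v)^2/t_j}$. This completes the induction, and $v=\|x-x'\|/\tau$ gives \eqref{eq:harnack}.

\medskip\noindent\emph{Step 2: loss of memory.} Consider the block of times $[2^l,2^{l+1})$ for large $l$, and put $b_l=1+L\beta_{2^{l+1}}$. The block contains at least $2^{l(1-p)}/C$ disjoint windows of $\lceil2^{lp}/b_l\rceil$ steps. On each window $\tau$ is comparable to $1/b_l$, so \eqref{eq:harnack} holds for all $x,x'$ with the factor $K=e^{Cb_l}\ge2$.

If a set has probability $q$ after such a window started at $x'$, it has probability at least $q^2/K$ from $x$. Since $q-q^2/K\le1-1/K$, each window contracts the oscillation of functions by the factor $1-e^{-Cb_l}$. Moreover,
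\[
\sum_l2^{l(1-p)}e^{-Cb_l}=\infty,
\]
because $b_l=o(\ln l)$ when $p=1$ and $b_l=o(l)$ when $p<1$. Therefore, for each fixed $n$,
\begin{equation}\label{eq:merge}
\sup u_n-\inf u_n\to0\qquad(N\to\infty).
\end{equation}

\medskip\noindent\emph{Step 3: regularity of $u_n$.} Define
\[
[v]_n=\sup_{x,x'}\frac{|v(x)-v(x')|}{\|x-x'\|+t_n^{-1/2}} .
\]
The function $x\mapsto\inf_{x'}\{v(x')+[v]_n\|x-x'\|\}$ is $[v]_n$-Lipschitz and lies within $[v]_nt_n^{-1/2}$ of $v$. So, under any measure satisfying the first inequality in \eqref{eq:conc} with $t\le t_n$,
\begin{equation}\label{eq:coarse}
\Var v\le4[v]_n^2/t .
\end{equation}
We claim that there is $n_*$, independent of $N$, such that
\begin{equation}\label{eq:lip}
[u_i]_i\le\ln^2i\qquad(n_*\le i\le N).
\end{equation}

Let $i$ be large and $i\le j\le2i$. For $j>i$, apply \eqref{eq:harnack} with $b=0$ to the density of $Q_{i:j}(x',\cdot)$ with respect to $Q_{i:j}(x,\cdot)$. This shows that the density has variance at most $e^{6\|x-x'\|^2/\tau_{i,j}}-1$. The total variation distance of the two measures is therefore at most $C\|x-x'\|/\sqrt{\tau_{i,j}}$. It follows that
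\[
[Q_{i:j}v]_i\le C\|v\|_\infty\sqrt{i^p/(j-i+1)} .
\]
For $j=i$ this holds by the definition of $[\,\cdot\,]_i$.

Next, $(P_j-Q_j)v(x)$ is the covariance under $Q_j(x,\cdot)$ of $v$ and the density $dP_j(x,\cdot)/dQ_j(x,\cdot)$. By \eqref{eq:moments} and \eqref{eq:coarse},
\[
\|(P_j-Q_j)v\|_\infty\le Ci^{-p}(\ln i)\,[v]_{j+1}.
\]
Take $n=\min(N,\,i+\lceil i^p/\ln^3i\rceil)$ in the telescoping identity
\[
u_i=Q_{i:n}u_n+\sum_{j=i}^{n-1}Q_{i:j}(P_j-Q_j)u_{j+1}.
\]
If $n<N$, the first term has seminorm at most $C\ln^{3/2}i$. If $n=N$, its seminorm is at most $\Lip(f)$, by the coupling in Step 1. Summing the bounds for the other terms, we get
\[
[u_i]_i\le C\ln^{3/2}i+C(\ln i)^{-1/2}\max_{i<j\le n}[u_j]_j .
\]
Backward induction from $[u_N]_N\le\Lip(f)$ proves \eqref{eq:lip}.

\medskip\noindent\emph{Step 4: motion of the equilibrium.} Let
\[
\Gamma_t(dx,dx')\propto e^{-t\|x-x'\|^2/2}\mu(dx)\mu(dx').
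\]
A pair with this law can be written coordinatewise as
\[
X_j=(c_j-|D_j|)\Theta_j+D_j/2,\qquad X'_j=(c_j-|D_j|)\Theta_j-D_j/2 .
\]
Here all the variables $\Theta_j,D_j$ are independent, $\Theta_j$ is uniform on $[-1/2,1/2]$, and $D_j$ has density proportional to $(c_j-|v|)_+e^{-tv^2/2}$.

The factor $(c_j-|v|)_+$ is log-concave and $D_j$ is centred. Hence $\E\|D\|^2\le\rho(t)^2$, and \eqref{eq:conc} holds with $D$ in place of $Z$ and $x=0$. For fixed $\Theta$, both $X$ and $X'$ are $1$-Lipschitz functions of $D$. In particular, as $t\to\infty$, $\Gamma_t$ converges weakly to the law of $(W,W)$ with $W\sim\mu$.

Fix $\epsilon\ge0$, put $G(x,x')=F(x)+F(x')+\epsilon$, and define
\[
\Phi_n=\int\bigl(u_n(x)e^{\beta_nG}-e^{\beta_n\min(G,0)}\bigr)\,d\Gamma_{t_n},\qquad
\phi_n=u_{n+1}(x)e^{\beta_nG}-e^{\beta_n\min(G,0)} .
\]
The measure $e^{\beta_nG}\Gamma_{t_n}$ is symmetric, and its conditional law of $x'$ given $x$ is $P_n(x,\cdot)$. Since $u_n=P_nu_{n+1}$, it follows that $\Phi_n=\Gamma_{t_n}(\phi_n)$.

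Regard $\phi_n$ as a function of $D$ for fixed $\Theta$. By \eqref{eq:lip},
\[
[\phi_n]_{n+1}\le e^{\epsilon\beta_n}\bigl(\ln^2(n+1)+4L\beta_n\bigr)=n^{o(1)}.
\]
The variable $D$ is independent of $\Theta$. So, for large $n$ and $t_n\le t\le t_{n+1}$, inequalities \eqref{eq:conc} and \eqref{eq:coarse} give
\[
\Bigl|\frac{d}{dt}\Gamma_t(\phi_n)\Bigr|=\tfrac12\bigl|\operatorname{Cov}(\phi_n,\|D\|^2)\bigr|\le n^{o(1)}\frac{\rho(t)}{t}\le t^{-1-\kappa/2}.
\]
Thus
\begin{equation}\label{eq:drift}
\bigl|\Phi_n-\Gamma_{t_{n+1}}(\phi_n)\bigr|\le\int_{t_n}^{t_{n+1}}t^{-1-\kappa/2}\,dt ,
\end{equation}
and these errors are summable.

\medskip\noindent\emph{Step 5: the case $\beta=\infty$.} Take $\epsilon>0$, and choose $f$ equal to $0$ on $\{F\ge-\epsilon\}$ and to $1$ on $\{F\le-2\epsilon\}$. If $G>0$ then $f(x)=0$, so $\Phi_N\le0$.

For $0\le u\le1$, the expression $ue^{bG}-e^{b\min(G,0)}$ is non-decreasing in $b$. Indeed, it equals $ue^{bG}-1$ when $G\ge0$, and $(u-1)e^{bG}$ when $G<0$. Hence $\Gamma_{t_{n+1}}(\phi_n)\le\Phi_{n+1}$. Summing \eqref{eq:drift}, we obtain $\Phi_n\le1$ for all large $n$ and all $N\ge n$. Therefore
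\[
\inf u_n\le\frac2{\Gamma_{t_n}(e^{\beta_nG})}\le\frac{2e^{-\epsilon\beta_n/2}}{\Gamma_{t_n}(G>\epsilon/2)} .
\]
The right side tends to zero, since $\liminf\Gamma_{t_n}(G>\epsilon/2)\ge\mu(F>-\epsilon/4)>0$.

For a fixed starting time $i\le n$ we have $\sup u_i\le\sup u_n$. Letting first $N\to\infty$ and then $n\to\infty$, and using \eqref{eq:merge}, we get $\sup P_{i:N}f\to0$. As $\epsilon$ is arbitrary, $F$ tends to zero in probability along the chain. By compactness and uniqueness of the maximum, the chain converges to $z^*$.

\medskip\noindent\emph{Step 6: the case $\beta<\infty$.} Take $\epsilon=0$ and any Lipschitz $f:\Pi\to[0,1]$. Now $G\le0$, so $\Phi_n=\int(u_n-1)e^{\beta_nG}d\Gamma_{t_n}$, and
\[
\bigl|\Gamma_{t_{n+1}}(\phi_n)-\Phi_{n+1}\bigr|\le2B(\beta_{n+1}-\beta_n).
\]
With \eqref{eq:drift}, this shows that $|\Phi_n-\Phi_N|\to0$ as $n\to\infty$, uniformly in $N\ge n$. By the weak convergence of $\Gamma_t$,
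\[
\Phi_N\to\int(f-1)e^{2\beta F}d\mu,\qquad \Gamma_{t_n}(e^{\beta_nG})\to\int e^{2\beta F}d\mu .
\]
Hence the average of $u_n$ under the measure proportional to $e^{\beta_nG}\Gamma_{t_n}$ tends to $\pi_\beta(f)$ as $n\to\infty$, uniformly in $N\ge n$. By \eqref{eq:merge} and $u_i=P_{i:n}u_n$, we conclude that $P_{i:N}f\to\pi_\beta(f)$ uniformly on $\Pi$ for every $i$. This proves Proposition \ref{prop:chain}. \qed

\end{document}
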